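# Quantal Response Equilibria of Potential Games: The Optimal Dimension-free Rate is Stretched Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization yields linear convergence in Markov decision processes and in zero-sum games. For potential games with arbitrary regularization, the known dimension-free guarantees are polynomial in $1/\epsilon$. We ask how fast *any* method can approach a quantal response equilibrium (QRE) at a fixed regularization parameter $\tau$, uniformly over the numbers of agents and actions.

The answer lies strictly between these two rates. Let $\beta=\Phi_{\max}/\tau$, where $\Phi_{\max}$ bounds the potential. For every $\beta$ above an absolute constant, finding an $\epsilon$-QRE takes $(\log(1/\epsilon))^{\Theta(\beta^2)}$ evaluations of the marginalized utilities as $\epsilon\to0$. The upper bound does not depend on the size of the game and assumes neither uniqueness nor nondegeneracy of equilibria. The lower bound holds for randomized, centralized algorithms with exact feedback. In identical-interest games with small $\tau$, the best dimension-free accuracy after $T$ evaluations is therefore $\exp(-T^{\Theta(\tau^2)})$.

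## 1 Introduction

Entropy regularization replaces Nash equilibrium (NE) by the smoother notion of quantal response equilibrium [MP95]. Its main algorithmic benefit is speed. For every $\tau>0$, suitable policy gradient methods converge linearly, at a nearly dimension-free rate, in Markov decision processes [CCC+22] and two-player zero-sum games [CWC21].

For potential games, Cen, Chen and Chi [CCC22] showed that independent natural policy gradient (NPG) reaches an $\epsilon$-QRE in $O(\min\{\sqrt N,\Phi_{\max}\}\Phi_{\max}/(\tau^2\epsilon^2))$ iterations, where $N$ is the number of agents. This bound is dimension-free when $\Phi_{\max}$ is bounded, but it is sublinear. One might expect polynomial dependence on $1/\epsilon$ to be unavoidable. The regularized potential is nonconcave, and finding stationary points of smooth functions takes polynomially many queries even in the plane [Vav93, BM20].

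We study the problem itself, without fixing an update rule: *with the regularization fixed and the size of the game unrestricted, what is the cost of high accuracy?*

### 1.1 Our contributions

A query reveals the marginalized utilities at one joint policy, which is the information used by one NPG iteration. Put $\beta=\Phi_{\max}/\tau$.

- **A dimension-free polylogarithmic upper bound.** For every $\tau>0$, a randomized algorithm finds an $\epsilon$-QRE with
$$C_\beta\,\big(\log(e+\tau/\epsilon)\big)^{64\beta^2+3}$$
queries, where $C_\beta$ depends only on $\beta$.

- **A lower bound with an exponent of the same order.** For $\beta$ above an absolute constant and small $\epsilon$, every randomized algorithm needs
$$\big(\log(1/\epsilon)\big)^{c\beta^2}$$
queries. The hard games have only polylogarithmically many agents and actions. Hence a linear rate is impossible in general, even if its constants may grow polynomially with the numbers of agents and actions.

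These results concern query complexity as $\epsilon\to0$. Our algorithm is centralized and $C_\beta$ is an iterated exponential, so it is not a practical substitute for NPG.

### 1.2 Related works

**Learning in potential games.** After [CCC22], faster NPG rates were obtained in terms of game-dependent constants [SLZ+23, ABH24]. Linear convergence to the QRE is known when $\tau$ is large relative to the size of the game [SLKS24]. Without entropy regularization, variants of regret matching have polynomial rates [ATZ+25, DJ26], while follow-the-regularized-leader can be exponentially slow [APPS26].

**Hardness of equilibria and stationary points.** Babichenko and Rubinstein [BR20] proved communication lower bounds for mixed NE of potential games. These do not address a fixed $\tau>0$. We borrow their strategy of lifting a query problem and letting auxiliary agents relay local data. Our starting points are the planar lower bound of [BM20] and the lifting theorem of [GPW20]. Our degree reduction is in the spirit of Nesterov's Chebyshev–Rosenbrock function [GO12]. The use of a projective plane was suggested by fixed-point-free group actions on disks [Oli76].

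**Low-rank structure.** Sampling followed by exhaustive guessing goes back to approximation schemes for dense problems [AKK99, FK99]. Treating a few large eigendirections by brute force is familiar for Ising models [KLR22]. We combine these ideas with the classical Lyapunov–Schmidt reduction.

### 1.3 Notation and paper organization

We write $|\cdot|$ for the Euclidean norm and $\nabla_{\mathcal M}$ for the gradient along a manifold $\mathcal M$. A function of several vectors is *multi-affine* if it is affine in each of them. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

Section 2 gives the model and Section 3 the results. Sections 4 and 5 prove the two bounds, and the appendix proves the supporting lemmas. Section 6 lists open questions.

## 2 Regularized Potential Games and the Query Model

### 2.1 Potential games

There are $N$ agents with a finite action set $\mathcal A$ and utilities $u_i:\mathcal A^N\to[0,1]$. A potential $\Phi:\mathcal A^N\to[0,\Phi_{\max}]$ satisfies
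$$u_i(a_i,a_{-i})-u_i(a_i',a_{-i})=\Phi(a_i,a_{-i})-\Phi(a_i',a_{-i}).$$
In an identical-interest game, $u_i=\Phi$ and $\Phi_{\max}=1$. The marginalized utility at a product policy $\pi$ is $r_i^\pi(a)=\mathbb E_{a_{-i}\sim\pi_{-i}}u_i(a,a_{-i})$.

**Quantal response equilibrium.** The logit response to $\pi$ is $\pi_i^+\propto\exp(r_i^\pi/\tau)$, and a QRE is a fixed point of this map. As in [CCC22], accuracy is the largest gain in entropy-regularized utility from a unilateral deviation. This gain equals
$$\texttt{QRE-gap}_\tau(\pi)=\tau\max_i\mathsf{KL}(\pi_i\,\|\,\pi_i^+).\tag{1}$$
An $\epsilon$-QRE has gap at most $\epsilon$. Every maximizer of $\Phi_\tau(\pi)=\Phi(\pi)+\tau\sum_i\mathcal H(\pi_i)$ is a QRE, where $\mathcal H$ is Shannon entropy.

### 2.2 The query model

An algorithm knows $N,\mathcal A,\Phi_{\max},\tau$ and $\epsilon$. It adaptively submits product policies $\pi$ and receives $(r_i^\pi)_{i\le N}$ exactly. On every game, it must output an $\epsilon$-QRE with probability at least $2/3$. Computation between queries is free. By (1), one query verifies a proposed answer.

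## 3 The Cost of High-Accuracy Equilibria

### 3.1 The dimension reduction method

In Sections 3 and 4, expectations over actions are uniform unless indicated otherwise. Let $\mathbb H$ be the space of tuples $h=(h_1,\dots,h_N)$ of mean-zero functions on $\mathcal A$, with
$$\|h\|^2=\sum_i\mathbb E|h_i|^2,\qquad \|h\|_\infty=\max_{i,a}|h_i(a)|.$$
We identify $h$ with the policy $\pi_i=(1+h_i)/|\mathcal A|$ whenever $h\ge-1$. For all $h$, define
$$\Psi(h)=\frac1\tau\mathbb E\Big[\Phi(\boldsymbol a)\prod_i(1+h_i(a_i))\Big],\qquad G=\nabla\Psi,\qquad S(\theta)_i=\frac{e^{\theta_i}}{\mathbb Ee^{\theta_i}}-1,\qquad\Gamma=S\circ G.$$
At a policy, $G_i=(r_i^\pi-\mathbb Er_i^\pi)/\tau$ and $\Gamma$ is the logit response. The *Fisher norm* at a policy with densities $p_i=|\mathcal A|\pi_i$ is $(\sum_i\mathbb E[|h_i|^2/p_i])^{1/2}$.

Near a QRE, the map $\Gamma$ contracts in all but $d=\lceil64\beta^2\rceil$ directions. The method guesses these directions, removes the others by iteration, and solves the remaining analytic equation by interpolation.

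> **Algorithm 1: Dimension reduction for QRE**
>
> Build the random list of policies $\mathcal L$ from Lemma 4.2. For each $(h^0,\dots,h^d)\in\mathcal L^{d+1}$:
>
> 1. Let $V=\operatorname{span}\{h^l-h^0:l\le d\}$. Let $\Pi$ be the orthogonal projection onto $V$ in the Fisher norm at $\Gamma(h^0)$.
> 2. For each node $v$ of a Chebyshev grid in a small cube in $V$, iterate
> $$w\leftarrow(\mathrm{Id}-\Pi)\big(\Gamma(h^0+v+w)-h^0\big)\tag{2}$$
> from $w=0$. Put $h(v)=h^0+v+w$ and record $\Gamma(h(v))-h(v)$.
> 3. Interpolate these residuals, and let $\hat v$ minimize the norm of the interpolant on the cube.
> 4. Approximate the policy $\Gamma(h(\hat v))$. Return it if its gap is at most $\epsilon$.

### 3.2 Upper and lower bounds

**Theorem 3.1.** *Let $\tau,\Phi_{\max},\epsilon>0$ and $\beta=\Phi_{\max}/\tau$. With the parameters chosen in Section 4, Algorithm 1 finds an $\epsilon$-QRE of any potential game with probability at least $2/3$. It uses at most*
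$$C_\beta\big(\log(e+\tau/\epsilon)\big)^{64\beta^2+3}$$
*queries, where $C_\beta$ depends only on $\beta$.*

**Theorem 3.2.** *There are absolute constants $c,C,\beta_0>0$ such that the following holds whenever $\beta\ge\beta_0$ and $\epsilon\le\epsilon_0(\tau,\Phi_{\max})$. Every randomized algorithm for finding an $\epsilon$-QRE needs at least*
$$\big(\log(1/\epsilon)\big)^{c\beta^2}$$
*queries in the worst case over games with $N,|\mathcal A|\le(\log(1/\epsilon))^C$. When $\Phi_{\max}=1$, this holds already for identical-interest games.*

The following consequence is immediate.

**Corollary 3.3.** *For identical-interest games and fixed $\tau\le1/\beta_0$, the best dimension-free accuracy attainable with $T$ queries is $\exp(-T^{\Theta(\tau^2)})$ as $T\to\infty$. Moreover, for each $p$ and all sufficiently small $\tau$, no algorithm has query complexity $C_\tau\,(N|\mathcal A|\log(1/\epsilon))^p$.*

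**Comparisons with prior art.** At fixed $\beta$, Theorem 3.1 replaces the $\epsilon^{-2}$ dependence in [CCC22] by a polylogarithmic one and remains dimension-free. It needs neither the large regularization of [SLKS24] nor game-dependent constants. Theorem 3.2 covers every independent learning rule driven by marginalized utilities, since each iteration is one query. Thus the uniform linear rates of [CCC+22, CWC21] cannot be extended to potential games by any change of algorithm. Local linear convergence on an individual nondegenerate game remains possible.

## 4 Proof of Theorem 3.1

Set $R=\sqrt{2\beta e^\beta}+1$, and let $\mathbb B$ be the real ball of radius $R$ in $\mathbb H$. Constants in this section depend only on $\beta$. We use two lemmas, proved in Appendices A and B.

**Lemma 4.1.** *There are constants $\rho_0,C>0$ such that:*

1. *$\Gamma$ is holomorphic, with $\|\Gamma\|\le C$, within complex distance $\rho_0$ of $\mathbb B$. On that set, $\|G(h)-G(h')\|_\infty\le C\|h-h'\|$.*
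2. *For any $h\in\mathbb B$, whether or not it is a policy, and any $L\ge1$, at most $CL$ queries produce $\theta$ with $\|\theta-G(h)\|_\infty+\|S(\theta)-\Gamma(h)\|\le2^{-L}$.*

**Lemma 4.2.** *For each $\delta>0$, one can use $C_{\beta,\delta}$ queries to build a random list $\mathcal L$ of at most $C_{\beta,\delta}$ policies with the following property. For each fixed $h\in\mathbb B$, with probability at least $1-\delta$, some member of $\mathcal L$ is within distance $\delta$ of $\Gamma(h)$.*

### 4.1 Step 1: bound the number of noncontracting directions

Let $\pi^\star$, with coordinates $h^\star$, maximize $\Phi_\tau$. Comparison with the uniform policy gives $\mathsf{KL}(\pi^\star\|\mathrm{unif})\le\beta$. Since $\pi^\star$ is a QRE, its densities $p_i=1+h_i^\star$ lie in $[e^{-\beta},e^\beta]$. On this range,
$$(1+x)\log(1+x)-x\ge e^{-\beta}x^2/2.$$
Hence $\|h^\star\|\le R-1$. The density bounds also make the Fisher norm $\|\cdot\|_\star$ at $\pi^\star$ equivalent to $\|\cdot\|$.

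Let $(\varphi_{i\alpha})_\alpha$ be an orthonormal basis of the mean-zero functions in $L^2(\pi_i^\star)$. The vectors $p_i\varphi_{i\alpha}$ form a $\|\cdot\|_\star$-orthonormal basis of $\mathbb H$. In this basis, $\mathsf J=D\Gamma(h^\star)$ has entries
$$\tau^{-1}\,\mathbb E_{\pi^\star}\big[\Phi(\boldsymbol a)\varphi_{i\alpha}(a_i)\varphi_{j\gamma}(a_j)\big]\quad(i\ne j),$$
and its entries with $i=j$ are zero. The products $\varphi_{i\alpha}\varphi_{j\gamma}$ with $i<j$ are orthonormal in $L^2(\pi^\star)$. Bessel's inequality therefore gives
$$\|\mathsf J\|_{\rm HS}^2\le2\operatorname{Var}_{\pi^\star}(\Phi/\tau)\le\beta^2.$$
In particular, the $(d+1)$-st singular value of $\mathsf J$ is at most $1/8$.

### 4.2 Step 2: guess these directions

Let $e_1,\dots,e_d$ be the leading right singular vectors of $\mathsf J$, padded with zeros if $\dim\mathbb H<d$, and put $e_0=0$. Take a small constant $\delta$. By Lemma 4.2, with probability at least $1-(d+1)\delta\ge2/3$, some tuple in the list satisfies
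$$\|h^l-\Gamma(h^\star+\sqrt\delta\,e_l)\|\le\delta,\qquad 0\le l\le d.$$

Fix that tuple. Then $\|h^0-h^\star\|\le\delta$. Cauchy's estimates bound $D^2\Gamma$, so $\mathsf Je_l$ is within $O(\sqrt\delta)$ of $(h^l-h^0)/\sqrt\delta\in V$. Also, $\|G(h^0)-G(h^\star)\|_\infty=O(\delta)$. Thus the Fisher norm $\|\cdot\|_0$ at $\Gamma(h^0)$ agrees with $\|\cdot\|_\star$ up to a factor $1+O(\delta)$. It follows that
$$\|(\mathrm{Id}-\Pi)\mathsf J\|_0\le\tfrac18+O(\sqrt\delta).$$

We may therefore fix a small constant $\rho$, and then a smaller $\delta$, such that
$$\|(\mathrm{Id}-\Pi)D\Gamma(h)\|_0\le\tfrac14\quad\text{for all complex }h\text{ with }\|h-h^0\|_0\le2\rho,\tag{3}$$
$$\|\Gamma(h^0)-h^0\|_0\le\frac\rho4,\qquad\|h^\star-h^0\|_0\le\frac{\rho}{4\sqrt d}.\tag{4}$$
We also take them small enough that the real points of the ball in (3) lie in $\mathbb B$.

### 4.3 Step 3: solve the reduced equation

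Let $v$ lie in the complexification of $V$, with $\|v\|_0\le\rho$. By (3) and (4), the map (2) is a $1/4$-contraction from the ball of radius $\rho$ into the ball of radius $3\rho/4$. Its fixed point $w(v)$ is a uniform limit of holomorphic functions of $v$. Hence
$$h(v)=h^0+v+w(v),\qquad\mathcal E(v)=\Gamma(h(v))-h(v)$$
are bounded and holomorphic.

At $v^\star=\Pi(h^\star-h^0)$, the fixed point is $(\mathrm{Id}-\Pi)(h^\star-h^0)$. Thus $\mathcal E(v^\star)=0$.

In orthonormal coordinates on $V$, take the centered cube of half-width $\rho/(4\sqrt d)$. It contains $v^\star$, and $\mathcal E$ is holomorphic on a polydisc four times as wide. Tensor Chebyshev interpolation of degree $O(L)$ in each coordinate therefore has error at most $2^{-L}$. This remains true when the node values have error $2^{-CL}$ for a large enough $C$, because the Lebesgue constant is polylogarithmic in $L$.

Each node needs $O(L)$ steps of (2), and each step needs $O(L)$ queries by Lemma 4.1. The contraction prevents evaluation errors from accumulating. The total is $O(L^{d+2})$ queries.

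The interpolant has norm at most $2^{-L}$ at $v^\star$, so $\|\mathcal E(\hat v)\|\le2^{1-L}$. Compute $h(\hat v)$ to accuracy $2^{-L}$, obtain $\theta$ there from Lemma 4.1, and put $\hat h=S(\theta)$. This is a policy, and $\|\hat h-h(\hat v)\|=O(2^{-L})$. Consequently, by (1),
$$\texttt{QRE-gap}_\tau(\hat h)\le2\tau\|G(\hat h)-\theta\|_\infty=O(\tau2^{-L}).$$

Choose $L=O(\log(e+\tau/\epsilon))$ and give every tuple the same query budget. The number of tuples is constant and $d+2\le64\beta^2+3$. This proves the theorem. ∎

## 5 Proof of Theorem 3.2

We build a regularized potential whose critical points all lie on manifolds of dimension $\Theta(\beta^2)$. An exponentially small perturbation then encodes a hard problem on those manifolds.

Fix $\tau$, $\Phi_{\max}$ and an integer $k=36J+3$, and let $n\to\infty$. Here $\operatorname{poly}(n)$ means $n^C$ with $C$ **absolute**, for $n$ sufficiently large in terms of the fixed parameters. We write $O^*(x)$ for a quantity bounded by $e^{\operatorname{poly}(n)}x$.

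The proof uses three lemmas, proved in Appendices C–E. The first supplies a coercive function with no isolated critical point. A radial function would not do, since its center is always critical.

**Lemma 5.1.** *There is a quartic polynomial $P$ on $\mathbb R^6$ with $\langle\xi,\nabla P(\xi)\rangle\ge c|\xi|^2-C$ and the following properties. Its critical set $\mathcal M$ lies on the unit sphere and is the disjoint union of a real projective plane and a circle. Its Hessian is nondegenerate in the directions normal to $\mathcal M$. A one-parameter group of rotations $\mathsf R_t$ preserves $\mathcal M$ and fixes exactly one of its points.*

For $a$ uniform on the unit sphere $\mathbb S^5$, let $\Lambda(v)=\log\mathbb Ee^{\langle v,a\rangle}=|v|^2/12+O(|v|^4)$. Let $I$ be its convex conjugate. Both functions are radial and analytic near zero, and $\nabla I=(\nabla\Lambda)^{-1}$.

Consider $k$ *crowds* of $K$ agents each, where agent $i$ has a vector $\mu_i$ in the unit ball of $\mathbb R^6$. On the *diagonal*, every agent of crowd $j$ has $\mu_i=m_j/\sqrt K$. The second lemma cancels the entropy to high order in $6k$ directions, using payoffs of size only $\sqrt k$.

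**Lemma 5.2.** *For all large $K$, there is a multi-affine function $\Psi_0(\mu)$, symmetric within each crowd, such that:*

1. *$|\Psi_0|\le C_0\sqrt k$ for an absolute constant $C_0$. All $\nabla_i\Psi_0$ and $\nabla_i\nabla_{i'}\Psi_0$ tend to zero uniformly as $K\to\infty$.*
2. *The function $W(m)=\sum_jK\,I(m_j/\sqrt K)-\Psi_0|_{\rm diag}(m)$ is a symmetric function of $|m_1|,\dots,|m_k|$, and $\langle m,\nabla W(m)\rangle\ge0$.*
3. *The derivatives of $W$ of orders one to five vanish at zero. Those of order six are bounded on the unit ball, uniformly in $K$.*

Exact values of an analytic function can reveal information about distant points. We therefore start from a communication problem, whose hardness does not rely on queries being local.

**Lemma 5.3.** *There is a two-party problem of the following form. Alice holds a polynomial map $A:\mathbb R^{6k}\to\mathbb R^n$. Bob holds a polynomial $B(\xi,v)$ that is multi-affine in $v\in\mathbb R^n$. Their degrees are $\operatorname{poly}(n)$ and their weights are $O^*(1)$. Put $H(\xi)=B(\xi,A(\xi))$. For absolute constants $c_1,C_1>0$, finding $\xi\in\mathcal M^k$ with*
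$$|\nabla_{\mathcal M^k}H(\xi)|\le e^{-n^{C_1}}$$
*requires at least $n^{c_1k}$ bits of randomized communication.*

### 5.1 Step 1: construct the game

Take $K=\operatorname{poly}(n)$ larger than $(n+3)\deg A+\deg B+4$. Set $s=K^{-3}$ and $\xi=m/s$.

By Lemma 5.2, the gradient of $s^{-5}W(s\xi)$ equals $2\kappa\xi$ on $(\mathbb S^5)^k$, for a number $\kappa=O(s)$. Define
$$U(\xi)=\sum_jP(\xi_j)+s^{-5}W(s\xi)-\kappa|\xi|^2.$$
The sum of the last two terms has zero gradient on $\mathcal M^k$. Its derivatives of orders one to three are $O(s)$ on bounded sets. Lemmas 5.1 and 5.2 therefore give, with constants depending on $k$,
$$\nabla U=0\text{ on }\mathcal M^k,\qquad\langle\xi,\nabla U(\xi)\rangle\ge c|\xi|^2-C,\tag{5}$$
and, on each fixed bounded set,
$$\operatorname{dist}(\xi,\mathcal M^k)\le C|\nabla U(\xi)|.\tag{6}$$

Add $n$ *messenger* agents, so that $N=kK+n$. Let $v_l$ be the first coordinate of messenger $l$'s vector. Write $\Lambda_1(t)=\Lambda(t,0,\dots,0)$, and let $\hat\Lambda$ be its Taylor polynomial of degree $n+3$. For a small $\delta>0$, define
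$$\Xi_0=s^5\Big(\kappa|\xi|^2-\sum_jP(\xi_j)\Big),$$
$$\Xi_A=\sum_l\big[\delta A_l(\xi)v_l-\hat\Lambda(\delta A_l(\xi))\big],\qquad\Xi_B=\delta^{n+2}B(\xi,6v/\delta).$$
All $O^*$ bounds below are uniform in small $\delta$. We choose $\delta=e^{-n^C}$ with $C$ a sufficiently large absolute constant, and put $\epsilon=\delta^{2n+6}$.

We turn these polynomials in $(m,v)$ into multi-affine functions by polarization. A monomial of degree $e$ in $m_j$ becomes $K^{e/2}$ times the average of the corresponding product over ordered $e$-tuples of distinct agents in crowd $j$. This preserves values on the diagonal. The polarized $\Xi_0$ has weight $O(sK^2)=o(1)$, and the other two have weight $O^*(\delta)$. Let $\Psi$ be $\Psi_0$ plus the three polarizations.

For $\mathcal A\subset\mathbb S^5$, take a spherical design of order $t=\lceil\log(1/\epsilon)\rceil$. This is a finite set on which every polynomial of degree at most $t$ has the same average as on the sphere. Such sets exist with $O(t^5)$ points [BRV13]. Define
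$$\Phi(\boldsymbol a)=\Phi_{\max}/2+\tau\Psi(\boldsymbol a),\qquad u_i(\boldsymbol a)=\tfrac12+\tau\langle\nabla_i\Psi(\boldsymbol a),a_i\rangle.$$

Choose the largest admissible $k$ with $C_0\sqrt k\le\beta/4$, so that $k=\Theta(\beta^2)$. For large $n$, this is a potential game with the required ranges. If $\Phi_{\max}=1$, we may use $u_i=\Phi$ instead.

### 5.2 Step 2: decode an approximate equilibrium

Let $\pi$ be an $O(\epsilon)$-QRE, and let $\mu_i$ be its mean actions. For vectors $\nabla_i\Psi$ of norm at most one, the mean of the logit response on the design is within $O(1/t!)=O(\epsilon)$ of its value on the sphere. Thus (1) and Pinsker's inequality give
$$\mu_i=\nabla\Lambda(\nabla_i\Psi(\mu))+O(\sqrt\epsilon).\tag{7}$$

For agents $i,i'$ in one crowd, symmetry and multi-affinity imply
$$\nabla_i\Psi-\nabla_{i'}\Psi=(\nabla_i\nabla_{i'}\Psi)(\mu_{i'}-\mu_i).$$
The matrix has norm $o(1)$, and $\nabla\Lambda$ is 1-Lipschitz. Hence $|\mu_i-\mu_{i'}|=O(\sqrt\epsilon)$.

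Replace the means in each crowd by their average, which defines $m$ and $\xi$. Apply $\nabla I$ to the crowd equations in (7). Since $W(s\xi)-\Xi_0=s^5U$, the crowd and messenger equations become
$$s^5\nabla U(\xi)=\nabla_\xi(\Xi_A+\Xi_B)+O^*(\delta^{n+3}),\tag{8}$$
$$v_l=\Lambda_1'\big(\delta A_l(\xi)+6\delta^{n+1}\partial_{v_l}B(\xi,6v/\delta)\big)+O^*(\delta^{n+3}).\tag{9}$$
Here $|\xi_j|\le\sqrt K/s$, so $A$ and its first derivatives are $O^*(1)$.

The polynomial $\partial_{v_l}B$ has degree at most $n-1$ in $v$. The second term inside $\Lambda_1'$ is therefore $O^*(\delta^2)$. Since $\Lambda_1''(0)=1/6$, we get $6v/\delta=A(\xi)+O^*(\delta)$. Substituting this back into (9) yields
$$v_l-\hat\Lambda'(\delta A_l(\xi))=\delta^{n+1}\partial_{v_l}B(\xi,A(\xi))+O^*(\delta^{n+2}).$$
By the chain rule, (8) now reads
$$s^5\nabla U(\xi)=\delta^{n+2}\nabla H(\xi)+O^*(\delta^{n+3}).\tag{10}$$

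In particular, $|\nabla U(\xi)|=O^*(\delta^{n+2})$. By (5), $\xi$ lies in a fixed bounded set. By (6), a nearest point $\xi^\circ\in\mathcal M^k$ satisfies $|\xi-\xi^\circ|=O^*(\delta^{n+2})$.

Let $e$ be a unit tangent vector to $\mathcal M^k$ at $\xi^\circ$. Since $\nabla U$ vanishes on $\mathcal M^k$, we have $\nabla^2U(\xi^\circ)e=0$. Hence $\langle e,\nabla U(\xi)\rangle=O^*(\delta^{2n+4})$. Taking the inner product of (10) with $e$ gives
$$|\nabla_{\mathcal M^k}H(\xi^\circ)|=O^*(\delta).$$
By our choice of $\delta$, the point $\xi^\circ$ solves the problem of Lemma 5.3. It is computed from $\pi$ without knowledge of $A$ or $B$.

### 5.3 Step 3: simulate exact queries

Suppose an algorithm uses $T$ queries. We may assume $T\le e^n$. By repetition and verification, we may also assume success probability $0.99$.

The coefficient vector of $\Psi$ lies in $\mathbb R^{7^N}$. It is the sum of a public vector, a vector known to Alice, and a vector known to Bob. The last two have norm at most one. Add independent Gaussian noise with standard deviation $\sigma=\epsilon7^{-N}/100$ to every coefficient. With probability at least $0.99$, the noise has weight at most $\epsilon$. The noisy game is then admissible, and each of its $\epsilon$-QREs is an $O(\epsilon)$-QRE of the original game.

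Marginalized utilities are affine in the action. Each query therefore amounts to at most $7N$ linear measurements of the coefficients. Orthonormalize these measurements as they arrive. Conditional on the past, each new answer is its noiseless value plus a fresh $\mathcal N(0,\sigma^2)$ variable.

Alice and Bob simulate an answer by sending their contributions to precision $\sigma/(10^4NT)$ and adding public Gaussian noise. Each measurement costs $\operatorname{poly}(n)$ bits. Summing the total variation distances between the shifted Gaussians shows that the simulated transcript is within $0.01$ of the true one.

By Step 2, this protocol solves the problem of Lemma 5.3 with probability at least $0.97$. Therefore
$$T\cdot\operatorname{poly}(n)\ge n^{c_1k}.$$
The quantities $N$, $|\mathcal A|$ and $\log(1/\epsilon)$ are $\operatorname{poly}(n)$, and $k=\Theta(\beta^2)$. For a large enough absolute $\beta_0$, this proves the theorem along our sequence of accuracies. For any other small accuracy, use the largest $n$ whose $\epsilon$ is at least as large. ∎

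## 6 Conclusions and Discussions

With fixed weak regularization, the dimension-free query complexity of QRE in potential games is $(\log(1/\epsilon))^{\Theta((\Phi_{\max}/\tau)^2)}$. The exponent reflects the number of directions in which a bounded potential can cancel the curvature of entropy. Two questions remain:

- Can a natural independent learning rule attain a dimension-free stretched-exponential rate?
- What is the complexity when $\tau$ and $\epsilon$ tend to zero together?

## A Proof of Lemma 4.1

For complex $h$, independence and centering give $\mathbb E|\prod_i(1+h_i)|^2\le e^{\|h\|^2}$. By Cauchy–Schwarz,
$$|\Psi(h)|\le\beta e^{\|h\|^2/2},\qquad\|G(h)\|_\infty\le\beta e^{\|h\|^2/2}.$$
Cauchy's estimates show that $G$ is bounded and Lipschitz on bounded sets, as a map into either $\|\cdot\|$ or $\|\cdot\|_\infty$.

If $\|\theta\|_\infty\le b$ and $\|\operatorname{Im}\theta\|_\infty\le1$, then $|\mathbb Ee^{\theta_i}|\ge e^{-b}\cos1$. On this convex set, $S$ is holomorphic, with
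$$(DS(\theta)\varphi)_i=p_i(\varphi_i-\mathbb E[p_i\varphi_i]),\qquad p_i=e^{\theta_i}/\mathbb Ee^{\theta_i}.$$
Thus $S$ is $C_b$-Lipschitz in $\|\cdot\|$. Since $S(0)=0$ and $G$ is real at real points, part 1 follows.

For part 2, Cauchy's estimate on $|t|=2$ shows that the degree-$p$ Taylor polynomial of $t\mapsto G(th)$ has error $O(2^{-p})$ at $t=1$, in both norms. For small $\eta$, the points $0,\eta h,\dots,p\eta h$ are policies. Interpolation at these points recovers the Taylor coefficients to any prescribed accuracy as $\eta\to0$. The derivative bounds above determine a suitable $\eta$ without knowledge of the game. Take $p=O(L)$. ∎

## B Proof of Lemma 4.2

Write
$$G(h)=\sum_{j\ge0}T_jh^{\otimes j}/j!,\qquad T_j=D^jG(0):\mathbb H^{\otimes j}\to\mathbb H.$$
The nonzero entries of $T_j$ are inner products of $\Phi/\tau$ with orthonormal products of basis functions from $j+1$ distinct agents. Each product occurs $(j+1)!$ times. Hence $\|T_j\|_{\rm HS}^2\le(j+1)!\beta^2$. We can therefore truncate the series at an order $p$ depending only on $\beta$ and the desired accuracy, uniformly on $\mathbb B$.

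For each $j\le p$, draw $Q$ independent copies of $g=g_1\otimes\dots\otimes g_j$, where the factors are standard Gaussian vectors in $\mathbb H$. A mixed finite difference at zero measures $T_jg$ to any prescribed accuracy with $2^j$ queries.

For every tensor $\varphi$, we have $\mathbb E[g\langle g,\varphi\rangle]=\varphi$. Induction with Minkowski's inequality gives $\mathbb E\langle g,\varphi\rangle^4\le3^j\|\varphi\|^4$. For fixed $h\in\mathbb B$, the sample mean of $\langle g,h^{\otimes j}\rangle T_jg$ therefore estimates $T_jh^{\otimes j}$ with mean squared error at most
$$3^j\|T_j\|_{\rm HS}^2R^{2j}/Q.$$

Fix $\delta'>0$ and take $Q$ large. By Markov's inequality, with probability at least $1-\delta$, the combined estimate is within $\delta'$ of $G(h)$, and all the numbers $|\langle g,h^{\otimes j}\rangle|$ and $\|T_jg\|$ are at most $C_{\beta,\delta,\delta'}$. Enumerate the linear combinations of the measured vectors whose coefficients lie in a sufficiently fine bounded grid. Their number is independent of the game, and one is within $2\delta'$ of $G(h)$.

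Clip each combination entrywise to $[-b,b]$, where $b=\beta e^{R^2/2}$, and apply $S$. Clipping does not increase the distance to $G(h)$, and $S$ is $C_b$-Lipschitz. Taking $\delta'=\delta/(2C_b)$ proves the lemma. ∎

## C Proof of Lemma 5.1

Parametrize the symmetric $3\times3$ matrices of trace one by $z=z_1+iz_2$, $w=w_1+iw_2$ and $s\in\mathbb R$:
$$X=\begin{pmatrix}1-s&z_1&z_2\\z_1&(s+w_1)/2&w_2/2\\z_2&w_2/2&(s-w_1)/2\end{pmatrix}.$$
Define
$$E=|z^2-w(1-s)|^2+|w\bar z-sz|^2+(|w|^2-s^2)^2+(|z|^2-s(1-s))^2.$$
This quartic is invariant under the rotations $(z,w)\mapsto(e^{it}z,e^{2it}w)$, and its top-degree part is positive definite.

The six real expressions being squared span the $2\times2$ minors of $X$. Thus $\{E=0\}$ is the projective plane of rank-one projections. The differentials of the minors have rank three at $\operatorname{diag}(1,0,0)$, and hence everywhere on this plane by orthogonal conjugation. The Hessian is therefore normally nondegenerate there. We now find the other critical points.

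**Case $z\ne0$.** Rotate so that $z>0$. The phase of $w$ enters $E$ only through $-2\operatorname{Re}(z^2\bar w)$, so $w$ is real at a critical point. Put $a=w-s$, $b=w+s$ and $q=z^2-b(1-s)/2$. Then
$$E=2q^2+a^2\big[(1-s)^2/2+b^2+q+b(1-s)/2\big].$$
In the coordinates $(q,a,s)$, we have $\partial_qE=4q+a^2$ and $\partial_sE=\frac72a^2b$. If $a\ne0$, criticality gives $b=0$ and $z^2=q<0$, which is impossible. Hence $a=q=0$ and $E=0$.

**Case $z=w=0$.** Here $\partial_sE=2s(4s^2-3s+1)$ vanishes only at $s=0$. This point lies on the projective plane.

**Case $z=0$, $w\ne0$.** Here
$$E=\big(|w|^2-s^2+(1-s)^2/2\big)^2+e(s),\qquad e'(s)=(1-s)(1+2s-7s^2).$$
The root $s=1$ gives points of the projective plane, and the negative root would require $|w|^2<0$. What remains is the circle
$$s=s_*=(1+2\sqrt2)/7,\qquad|w|^2=s_*^2-(1-s_*)^2/2.$$
The Hessian in $(|w|,s)$ is nondegenerate because $s_*$ is a simple root. The quadratic part in $z$ is
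$$(|w|^2+3s_*^2-2s_*)|z|^2-2\operatorname{Re}(z^2\bar w)=-2\operatorname{Re}(z^2\bar w),$$
which is also nondegenerate. There are no cross terms, since $E$ is even in $z$.

It remains to place both components on one sphere. The quantity $\nu=\|X\|_F^2$ equals $1$ on the projective plane and equals a constant $\nu_*<1$ on the circle. Add a variable $y$ and set
$$P=E+\eta\,\omega^2,\qquad\omega=y-\frac{1-\nu}{\sqrt{1-\nu_*}}.$$
The critical set of $P$ is the graph $\omega=0$ over that of $E$, and it remains normally nondegenerate. It satisfies $\nu+y^2=1$. Hence it lies on the unit sphere in the Euclidean coordinates $\xi=\sqrt{3/2}\,(X-\mathrm{Id}/3,\,y)$.

Finally, $\langle\xi,\nabla E\rangle\ge c\nu^2-C$ and $\langle\xi,\nabla\omega^2\rangle\ge\omega^2-C(1+\nu^2)$. A small fixed $\eta>0$ gives the required radial inequality. ∎

## D Proof of Lemma 5.2

Let the vectors $b_i$ be independent and uniform on $\mathbb S^5$. Put $Z_j=\sqrt{6/K}\sum_{i\text{ in crowd }j}b_i$. For a bounded Lipschitz function $f$ on $\mathbb R^D$, where $D=6k$, define
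$$\Psi_f(\mu)=\mathbb E\Big[f(Z)\prod_i(1+\langle\mu_i,b_i\rangle)\Big].$$
Each factor is a probability density, so $|\Psi_f|\le\|f\|_\infty$. Since $\mathbb Eb_i=0$, the first and mixed second derivatives are $O(\operatorname{Lip}(f)/\sqrt K)$.

On the diagonal, the central limit theorem gives
$$\Psi_f|_{\rm diag}(m)\longrightarrow F_f(m):=\mathbb Ef(g+m/\sqrt6),\qquad g\sim\mathcal N(0,\mathrm{Id}).$$
For complex $m$, Cauchy–Schwarz bounds the left side by $\|f\|_\infty e^{|m|^2/12}$. By Vitali's theorem, all derivatives converge on compact sets. Likewise, $\sum_jKI(m_j/\sqrt K)\to3|m|^2$ with all derivatives.

**The limiting function.** Put $a=1/D+i/\sqrt D$ and $\lambda=a/(6(1+2a))$. Gaussian integration gives
$$\mathbb Ee^{-a|g+m/\sqrt6|^2}=(1+2a)^{-D/2}e^{-\lambda|m|^2}.$$
Here $|1+2a|^{D/2}\le e^3$, $\operatorname{Re}\lambda>0$ and $\operatorname{Im}\lambda=\Theta(D^{-1/2})$.

Choose $z\in\mathbb C$ so that $\phi(t)=\operatorname{Re}(ze^{-\lambda t})$ satisfies $\phi'(0)=3$ and $\phi''(0)=0$. These equations give $|z|=3/\operatorname{Im}\lambda$. Consequently,
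$$f_0(Z)=\operatorname{Re}\big(z(1+2a)^{D/2}e^{-a|Z|^2}\big)$$
is Lipschitz, has $\|f_0\|_\infty=O(\sqrt k)$, and satisfies $F_{f_0}(m)=\phi(|m|^2)$.

The function $\chi=\phi'/3$ solves the damped oscillator equation
$$\chi''+2(\operatorname{Re}\lambda)\chi'+|\lambda|^2\chi=0,\qquad\chi(0)=1,\quad\chi'(0)=0.$$
Its energy strictly decreases, so $\chi(t)<1$ for $t>0$. Near zero, $1-\chi(t)\sim|\lambda|^2t^2/2$. Thus $W_\infty(m)=3|m|^2-\phi(|m|^2)$ has vanishing derivatives of orders one to five at zero. On each compact set,
$$\langle m,\nabla W_\infty(m)\rangle=6|m|^2(1-\chi(|m|^2))\ge c|m|^6.\tag{11}$$

**Correction at finite $K$.** Let $\mathcal P$ be the space of symmetric polynomials of degree at most two in $|Z_1|^2,\dots,|Z_k|^2$. For $p\in\mathcal P$, the function $f=pe^{-|Z|^2}$ has $F_f=\tilde p\,e^{-|m|^2/18}$ with $\tilde p\in\mathcal P$.

Gaussian convolution is injective. Hence the map from $p$ to the fourth-order Taylor polynomial of $F_f$ is an automorphism of $\mathcal P$. The corresponding maps at finite $K$ converge to it. We can therefore choose $p_K\to0$ so that, for $\Psi_0=\Psi_{f_0+p_Ke^{-|Z|^2}}$, the functions $W$ and $W_\infty$ agree through order four. Both are even, so they agree through order five.

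On compact sets, it follows that $\langle m,\nabla(W-W_\infty)\rangle=o(1)|m|^6$. Thus (11) gives the radial inequality there. Outside a fixed large ball, it holds because $I$ is 1-strongly convex and the gradient of $\Psi_0|_{\rm diag}$ is bounded uniformly in $K$. The remaining assertions follow from the symmetry, bounds and convergence above. ∎

## E Proof of Lemma 5.3

We use two published results.

**Stationary points [BM20].** Consider functions $f$ on $[0,1]^2$ with bounded $C^{1,1}$ norm. Call $y$ a $\gamma$-stationary point if $-\nabla f(y)$ is within $\gamma$ of the normal cone of the square at $y$. Finding such a point with bounded error requires $\widetilde\Omega(\gamma^{-1/2})$ randomized queries to $f$.

**Lifting [GPW20].** Consider any search problem, possibly with a promise, on $z\in\{0,1\}^q$. For each bit $e$, give Alice an index $X_e\in[q^{256}]$ and Bob a table $Y_e:[q^{256}]\to\{0,1\}$. Set $z_e=Y_e(X_e)$. The randomized communication complexity of the resulting problem is at least a constant times the randomized query complexity of the original.

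### E.1 A hard problem on $\mathcal M^3$

Extend $f$ to a compactly supported $C^{1,1}$ function on $\mathbb R^2$. To do so, use the reflection $f(-t)=3f(t)-2f(2t)$ across each side, followed by a cutoff. Each new value needs $O(1)$ queries. Put
$$\hat f(y)=\operatorname{dist}(y,[0,1]^2)^2+\gamma f(y).$$
If $|\nabla\hat f(y)|=O(\gamma^2)$, then $y$ is within $O(\gamma)$ of the square. Its projection is an $O(\gamma)$-stationary point of $f$.

Fix a Morse function on $\mathcal M^3$. Every component has dimension at least three. Each critical point therefore has a Morse chart in which two coordinates $y=(y_1,y_2)$ enter as $\pm|y|^2$. In that chart, add
$$\pm\chi\cdot\big(\alpha^2\hat f(y/\alpha)-|y|^2\big),$$
where $\chi$ is a fixed cutoff equal to one near the critical point. This correction is $O(\alpha)$ in $C^1$. For a small fixed $\alpha$, the resulting function $F$ can have small gradient only where some cutoff equals one. Thus a point with $|\nabla_{\mathcal M^3}F|\le2\gamma^2$ yields an $O(\gamma)$-stationary point of $f$.

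Using a tubular neighborhood, extend $F$ to a $2\pi$-periodic function on $\mathbb R^{18}$ with bounded $C^{1,1}$ norm. Tabulate it on a periodic grid of mesh $\Theta(\gamma^3)$, with side length divisible by four, rounding values to precision $\gamma^6$. Let $z$ be the bits of the table.

The tensor quadratic B-spline with these coefficients has the form
$$F_z(x)=\sum_ez_e\,\omega_e(x),$$
where $\omega_e$ is a multiple of the B-spline at the node of bit $e$. These splines reproduce affine functions, so $|\nabla F_z-\nabla F|=O(\gamma^3)$. For small $\gamma$, finding $x\in\mathcal M^3$ with $|\nabla_{\mathcal M^3}F_z(x)|\le\gamma^2$ therefore needs $\Omega(\gamma^{-1/3})$ queries to $z$. After lifting, it needs $\Omega(\gamma^{-1/3})$ bits of communication.

### E.2 Splitting the function between the parties

Color each bit by its binary position and its node modulo four. There are $O(\log(1/\gamma))$ colors. Within one color, choose cutoffs $\chi_e$ at the scale of the mesh, with disjoint supports and equal to one on $\operatorname{supp}\omega_e$.

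Write $X_e$ as a binary vector and extend $Y_e$ multi-affinely, padding its table with zeros. For each color $c$, put
$$A^c(x)=\sum_{e\in c}\chi_e(x)X_e,\qquad B(x,v)=\sum_c\sum_{e\in c}\omega_e(x)Y_e(v^c).$$
Then $B(x,A(x))=F_z(x)$, and $v$ has $O(\log^2(1/\gamma))$ coordinates.

Each $Y_e$ has $O(\log(1/\gamma))$ arguments. Hence the $C^{1,1}$ norms of $A$ and $B$ are $\gamma^{-O(1)}$ when the coordinates of $v$ lie in $[-1,2]$. Replace both by Fejér means in $x$ of degree less than $\gamma^{-C_2}$, for a large absolute $C_2$. Their composition $\tilde F$ then satisfies $|\nabla\tilde F-\nabla F_z|\le\gamma^2/2$.

Set $\gamma=n^{-J/C_2}$. All frequencies are now below $n^J$ in absolute value, and the communication bound is $n^{\Omega(k)}$. Pad $v$ to $n$ coordinates.

### E.3 Trading degree for dimension

We use the remaining $36J$ copies of $\mathcal M$ to store the numbers $e^{in^jx_p}$, for $1\le p\le18$ and $0\le j<J$.

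Choose a generic linear function $\ell$ on $\mathbb R^6$. It is Morse on $\mathcal M$, and the fixed point of $\mathsf R_t$ is not critical for it. For a small $\alpha>0$, the arcs $\{\mathsf R_{\alpha t}c:|t|\le1\}$ through its critical points $c$ are embedded and disjoint.

The parameter $t$ extends analytically near each arc. Multiplying by cutoffs of Gevrey class two gives a fixed function $u$ of that class on $\mathbb R^6$ with
$$|u|\le\sqrt2,\qquad u(\mathsf R_{\alpha t}c)=t\quad(|t|\le1).$$

Assign two variables $\xi_{pj},\xi'_{pj}\in\mathcal M$ to each pair $(p,j)$. Define
$$\zeta_{pj}=u(\xi_{pj})+iu(\xi'_{pj}),\qquad t_{p0}=e^{ix_p},\qquad t_{p,j+1}=\Big(\zeta_{pj}\frac{3-|\zeta_{pj}|^2}{2}\Big)^n.$$
Since $|\zeta_{pj}|\le2$, we always have $|t_{pj}|\le1$. Put
$$y_{pj}=\mathsf R_{-\alpha\operatorname{Re}t_{pj}}\xi_{pj},\qquad y'_{pj}=\mathsf R_{-\alpha\operatorname{Im}t_{pj}}\xi'_{pj}.$$

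The map $(x,\xi,\xi')\mapsto(x,y,y')$ is a diffeomorphism of $\mathcal M^k$, inverted successively in $j$. Its derivatives through order two, and those of its inverse, are $n^{O_k(1)}$. If every $y_{pj}$ and $y'_{pj}$ is critical for $\ell$, induction gives $\zeta_{pj}=e^{in^jx_p}$.

Expand each frequency in base $n$, using conjugates for negative frequencies and then taking real parts. The trigonometric polynomials of Appendix E.2 become polynomials $\tilde A(\zeta)$ and $\tilde B(\zeta,v)$ of degree $O_k(n)$ in $\zeta,\bar\zeta$. Give Alice $\tilde A(\zeta)$, and give Bob
$$\sum_{p,j}\big(\ell(y_{pj})+\ell(y'_{pj})\big)+\eta\tilde B(\zeta,v),\qquad\eta=e^{-n^3}.$$

In the new coordinates, their composition is
$$\sum_{p,j}\big(\ell(y_{pj})+\ell(y'_{pj})\big)+\eta\,Q(x,y,y').$$
For large $n$, we have $\|Q\|_{C^2}\le e^{n^2}$, because $\tilde B$ has degree $O_k(\log n)$ in $v$. Moreover, $Q(x,y,y')=\tilde F(x)$ for all $x$ whenever all entries of $y,y'$ are critical for $\ell$.

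Suppose the composition has gradient at most $2\eta^2$ along $\mathcal M^k$ in the original coordinates. Its derivatives in $y,y'$ show that these variables are within $O_k(e^{n^2}\eta)$ of critical points of $\ell$. Its derivative in $x$, divided by $\eta$, then gives
$$|\nabla_{\mathcal M^3}\tilde F(x)|=O_k(e^{2n^2}\eta)\le\gamma^2/2.$$
Thus $x$ solves the lifted problem.

Finally, both parties' functions are compositions of bounded depth of polynomials and three fixed functions: $u$, $x\mapsto e^{ix}$ and $(\xi,t)\mapsto\ell(\mathsf R_{-\alpha t}\xi)$. On a fixed cube, a Gevrey-two function has degree-$L$ Chebyshev truncations with $C^2$ error $e^{-\Omega(\sqrt L)}$ and weight $e^{O(L)}$.

Replace the three functions by such truncations with $L=n^8$. This changes the gradient of the composition on $\mathcal M^k$ by $e^{-\Omega(n^4)}\le\eta^2$. The resulting polynomials $A$ and $B$ have degree $\operatorname{poly}(n)$ and weight $O^*(1)$. Any point with $|\nabla_{\mathcal M^k}H|\le\eta^2$ solves the lifted problem, which proves the lemma. ∎
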